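# Exact Limits of Interlayer Edge Recovery for Many Separately Recorded Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilayer network joins several modalities through interlayer edges, but the modalities are often recorded in separate sessions. In the sparse + low-rank model of Ondrus, Cribben and Feng (2025), the layers then determine these edges only up to an unknown rotation of each latent space. We study how far variation between subjects removes this ambiguity. For many subjects with weak, isotropic effects, we derive the exact limiting minimax error of every interlayer block as the number of layers $l$ grows. Sample sizes may differ between layers, and the latent rank $r$ may be fixed or grow at any speed. Suppose that the rank is large and that there are $m$ subjects, with signal-to-noise ratio $R$ per session. The recovery threshold for $mR^2$ is then $1$ for two layers, strictly smaller for four, and $(\Lambda_*+o(1))/l$ for $l$ layers, with an explicit constant $2\le\Lambda_*<8$. An interlayer block can therefore be recoverable although no two layers alone reveal any block. Finally, we prove that this gain is invisible to polynomial tests of degree up to $cr^2$.

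## 1 Introduction

Many systems are studied through several instruments, each of which sees its own set of variables. A multilayer network describes such a system with one layer per modality. Intralayer edges can be estimated with latent variable Gaussian graphical models (Chandrasekaran et al., 2012). Interlayer edges are harder, because they join variables that may never be measured together. In neuroimaging, for example, MEG and fMRI are acquired in different sessions and at different rates.

Ondrus et al. (2025) proposed multiSLICE for this setting. They aim to recover interlayer edges from any number of separately recorded modalities, with data from one layer improving the joint estimate. However, the intralayer distributions do not identify these edges (Remark 1), so further information is needed. Their application contains a natural source of it, since the same subjects are scanned in every modality. A subject whose latent connectivity departs from the population average carries that departure into each session.

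We ask how much this link reveals, and whether other modalities help to recover the edges between a given two. Our contributions are the following.

- We reduce the sampling model to a Gaussian experiment that depends on the subject effects only through their covariance. One sample per session is allowed.
- We determine the optimal accuracy of every interlayer block with many layers, through a maximization over one scalar.
- We characterize the large-rank recovery threshold for each number of layers. Four layers beat every pair, and the required number of subjects eventually falls as $1/l$.
- We prove that the low-degree threshold is nevertheless set by the best pair of layers.

## 2 Related methods

Completion methods align layers through shared nodes (Bishop and Yu, 2014). For pairs of nodes that are never observed together, graph quilting recovers a superset of the edges (Vinci et al., 2019). Distribution matching needs an asymmetric latent law (Timilsina et al., 2024; Syrota et al., 2026), whereas our model allows a rotation-invariant one. Common loadings with group-specific latent covariances appear in Monti and Hyvärinen (2018). Chizewer et al. (2026) give average-case algorithms for aligning two tensors by rotations.

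Our limit experiment is a group synchronization problem. For a fixed compact group, Perry et al. (2018) predicted its limits, and Yang et al. (2024) proved a formula that optimizes over matrices. Lemma 7.1 below is a version of their comparison between quadratic and linear observations, and its proof follows El Alaoui and Krzakala (2018). Barbier et al. (2024) reduce a related matrix formula to a scalar one when the signal has independent entries and slowly growing rank. Here the reduction comes from irreducibility, and the dimension of the group may far exceed the number of layers. Table 1 compares the synchronization results.

For hidden permutations, additional graphs are known to help (Ameen and Hajek, 2024) and to create computational gaps (Even and Ganassali, 2025). Li (2026) studies computational limits for $O(r)$ synchronization with $r=l^{o(1)}$. Our low-degree result concerns fixed $l$ and growing $r$.

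| | Perry et al. (2018) | Yang et al. (2024) | This paper |
|---|---|---|---|
| Many-layer formula | Predicted | Proved | **Proved** |
| Growing rank | No | No | **Yes** |
| Threshold at fixed $l$ | No | No | **Yes** |

Table 1: Results on the limits of synchronization, in the language of layers.

## 3 Preliminaries

### 3.1 Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Frobenius, operator and Euclidean norms are $\|\cdot\|_F$, $\|\cdot\|$ and $|\cdot|$. Integrals over the orthogonal group $O(r)$ use Haar probability measure, and $r\ge2$.

Let $\mathcal S$ be the space of traceless symmetric $r\times r$ matrices. We identify it isometrically with $\mathbb R^d$, where $d=r(r+1)/2-1$. The representation $\pi(Q):B\mapsto QBQ^T$ of $O(r)$ on $\mathcal S$ is irreducible and determines $Q$ up to sign. Its character is
$$\chi(Q)=\tfrac12(\operatorname{tr}Q)^2+\tfrac12\operatorname{tr}(Q^2)-1. \tag{1}$$

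### 3.2 Multilayer Graph Structure

Layer $\alpha\in\{1,\dots,l\}$ has $p_\alpha$ nodes and precision matrix $S_\alpha+L_\alpha$. Here $S_\alpha\succ0$ is sparse, and $L_\alpha$ is a rank-$r$ diagonal block of a rank-$r$ supra-adjacency matrix $L\succeq0$. Fix factorizations $L_\alpha=H_\alpha H_\alpha^T$ with $r$ columns. The possible interlayer blocks are
$$L_{\alpha\beta}=H_\alpha X_{\alpha\beta}H_\beta^T,\qquad X_{\alpha\beta}=Q_\alpha Q_\beta^T,\qquad Q=(Q_1,\dots,Q_l)\in O(r)^l .$$

**Remark 1.** *Every $Q$ gives the same diagonal blocks and the same ranks. The rank condition in Theorem 5.1 of Ondrus et al. (2025) therefore does not ensure a unique completion for disjoint layers. Their algorithm makes the choice $X_{\alpha\beta}=I$.*

### 3.3 Problem Setting

We add subject effects to this model. Subject $s\le m$ has a symmetric $r\times r$ effect $G_s$ and attends one session per layer. Given the effects, all samples are independent. Session $(\alpha,s)$ contains $n_\alpha\ge1$ centered Gaussian samples with precision matrix
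$$S_\alpha+H_\alpha Q_\alpha(I+\tau G_s)Q_\alpha^TH_\alpha^T .$$
We treat $S_\alpha$ and $L_\alpha$ as known, which isolates the completion problem. They and $p_\alpha$ may depend on $m$. With $r$, $l$ and $n_\alpha$ fixed and $m\to\infty$, we assume the following.

- **(A1)** The $G_s$ are i.i.d. from a fixed, bounded, centered law, with $\mathbb E\langle G_s,B\rangle^2=\|B\|_F^2$ for all symmetric $B$.
- **(A2)** $J_\alpha:=H_\alpha^T(S_\alpha+L_\alpha)^{-1}H_\alpha\to j_\alpha I$ for some $j_\alpha>0$.
- **(A3)** With $R_\alpha:=\tau^2j_\alpha^2n_\alpha/2$, we have $mR_\alpha R_\beta\to\lambda_{\alpha\beta}\in(0,\infty)$.

Assumption (A2) holds with $j_\alpha=1$ for pervasive factors, that is, when the smallest eigenvalue of $H_\alpha^TS_\alpha^{-1}H_\alpha$ diverges. The number $R_\alpha$ is the ratio of between-subject variance to sampling variance in one session.

The sign of $Q_\alpha$ never affects the data, so we estimate $\pi(X_{\alpha\beta})$. The *accuracy* of an estimator $\hat\Pi$ is
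$$1-\tfrac1d\,\mathbb E\|\hat\Pi-\pi(X_{\alpha\beta})\|_F^2 .$$
The zero estimator has accuracy $0$. Accuracy $1$ means that $L_{\alpha\beta}$ is known up to sign.

## 4 Methodology

Algorithm 1 correlates the fluctuations of different layers across subjects. It then combines all pairs of layers as if
$$T_{\alpha\beta}=\sqrt{\lambda_{\alpha\beta}}\,\pi(X_{\alpha\beta})+Z_{\alpha\beta},\qquad\alpha<\beta, \tag{2}$$
where the entries of the $Z_{\alpha\beta}$ are independent standard Gaussians.

**Algorithm 1** Joint estimation of the interlayer blocks

1. Replace each sample $x$ of layer $\alpha$ by $y=J_\alpha^{-1/2}H_\alpha^Tx$.
2. For each session, let $\xi_{\alpha s}\in\mathbb R^d$ be the traceless part of $(2n_\alpha)^{-1/2}\sum_iy_iy_i^T$.
3. Form $T_{\alpha\beta}=m^{-1/2}\sum_s\xi_{\alpha s}\xi_{\beta s}^T$.
4. Output the mean of $\pi(X_{\alpha\beta})$ under the density on $O(r)^l$ proportional to $\exp\sum_{\alpha<\beta}\sqrt{\lambda_{\alpha\beta}}\langle T_{\alpha\beta},\pi(X_{\alpha\beta})\rangle$.

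Step 4 serves as a statistical benchmark, and we do not claim that it is efficient.

## 5 Theoretical analysis

Let $\omega_{\alpha\beta}$ be the accuracy of the posterior mean in (2) when $Q$ is Haar distributed. We first show that it is the minimax accuracy in the sampling model. All proofs are in the Supplementary Materials.

**Theorem 5.1** (Reduction to the Gaussian experiment)**.** *Under (A1)–(A3), the accuracy of Algorithm 1 tends to $\omega_{\alpha\beta}$ for every $Q$. No sequence of estimators has Haar-average accuracy with upper limit above $\omega_{\alpha\beta}$.*

From now on we work in (2), so the limit in $m$ precedes those in $r$ and $l$.

**Remark 2.** *Let $\Xi$ be the posterior second moment of $\operatorname{vec}(X_{\alpha\beta})/\sqrt r$. By (1), $\mathbb E\|\Xi\|_F^2=\omega_{\alpha\beta}+O(1/r)$. The best mean squared cosine between an estimate and $X_{\alpha\beta}$ is $\mathbb E\|\Xi\|$, and $\|\Xi\|_F^2\le\|\Xi\|\le\|\Xi\|_F$. Hence, as $r\to\infty$, $\omega_{\alpha\beta}\to0$ exactly when every estimate of $X_{\alpha\beta}$ is asymptotically orthogonal to it.*

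Let $w_r(s)$ be the accuracy with two layers and $\lambda_{12}=s$, and put $\varphi_r(s)=\int_0^sw_r$. This function has an explicit limit. Let $\mu_\gamma$ be the free additive convolution of $\frac12(\delta_{\sqrt\gamma}+\delta_{-\sqrt\gamma})$ with the standard semicircle law, and define
$$\psi(\gamma)=\gamma-\frac12-2\iint\log|x-y|\,d\mu_\gamma(x)\,d\mu_\gamma(y),\qquad
\varphi_\infty(s)=\sup_{\gamma\ge0}\Big\{2\psi(\gamma)-\frac{\gamma^2}s\Big\},$$
with $\varphi_\infty(0)=0$. We show in Lemma 7.4 that $\varphi_r\to\varphi_\infty$. Our main result follows.

**Theorem 5.2** (Exact accuracy with many layers)**.** *Let $l\to\infty$. Either fix $r$ and put $\varphi=\varphi_r$, or let $r\to\infty$ at any speed and put $\varphi=\varphi_\infty$. Suppose that the layers fall into finitely many types $t$, with limiting proportions $\nu_t>0$. Let $\lambda_{\alpha\beta}=a_\alpha a_\beta/l$, where $a_\alpha=A_t>0$ for layers of type $t$. If*
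$$\sum_t\nu_t\,\varphi(A_tu)-\frac{u^2}2 \tag{3}$$
*has a unique maximizer $u_*\ge0$, then $\varphi$ is differentiable at each $A_tu_*$. For distinct layers $\alpha,\beta$ of types $t,t'$,*
$$\omega_{\alpha\beta}\to\varphi'(A_tu_*)\,\varphi'(A_{t'}u_*).$$

In the sampling model, $a_\alpha$ is the limit of $R_\alpha\sqrt{ml}$, which is proportional to the sample size $n_\alpha$. All other layers affect a given block only through $u_*$.

**Remark 3.** *Uniqueness holds for all but countably many common rescalings $A_t\mapsto cA_t$. Indeed, the maximum equals $\max_s\{\sum_t\nu_t\varphi(A_ts)-s^2/(2c^2)\}$. This is convex in $c^{-2}$, and the maximizer is unique wherever it is differentiable.*

Next we fix $l$ and let all $\lambda_{\alpha\beta}$ equal $\lambda$. Define the recovery threshold
$$\lambda_l^*=\inf\{\lambda:\ \limsup_{r\to\infty}\omega_{12}>0\}.$$
For $\gamma=(\gamma_{\alpha\beta})_{\alpha<\beta}\ge0$, consider the linear observations $\sqrt{r\gamma_{\alpha\beta}}\,X_{\alpha\beta}+Z_{\alpha\beta}$, with standard Gaussian $r\times r$ noise. Let $\Psi_{l,r}(\gamma)$ be $2/r^2$ times their Kullback–Leibler divergence from pure noise, and let $\Psi_l=\limsup_r\Psi_{l,r}$.

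**Theorem 5.3** (Recovery threshold)**.**

*(a) For every $l\ge2$, $\lambda_l^*=\inf_{\gamma\ne0}|\gamma|^2/(2\Psi_l(\gamma))$.*

*(b) $\lambda_2^*=1$. For $l\ge4$ and $\lambda>29/30$, we have $\liminf_r\omega_{12}>0$.*

*(c) As $l\to\infty$,*
$$l\lambda_l^*\to\Lambda_*:=\frac{27}{64}\inf_{\gamma>0}\frac{\gamma^4}{\psi(\gamma)^3},\qquad\text{and}\qquad2\le\Lambda_*<8 .$$

**Remark 4.** *By (b), $\varphi_\infty$ vanishes exactly on $[0,1]$. At large rank, the recoverable blocks in Theorem 5.2 are therefore exactly those joining two layers with $a_\alpha u_*>1$. For equal layers with $\Lambda=l\lambda$, the transition is discontinuous. Below $\Lambda_*$ we have $u_*=0$. Above it, $\sqrt\Lambda u_*>1$, and stationarity gives $\varphi'(\sqrt\Lambda u_*)=u_*/\sqrt\Lambda>1/\Lambda$.*

We close with computation. Let $P$ be the law of (2) with Haar $Q$, and let $P_0$ be the law of pure noise. Define $\mathrm{Adv}_D$ as the supremum of $\mathbb E_Pf/(\mathbb E_{P_0}f^2)^{1/2}$ over nonzero polynomials $f$ of degree at most $D$.

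**Theorem 5.4** (Low-degree threshold)**.** *Fix $l$ and the $\lambda_{\alpha\beta}$, and let $r\to\infty$. If $\max\lambda_{\alpha\beta}<1$, there is $c>0$ such that $\mathrm{Adv}_D$ is bounded for $D\le cr^2$. If $\max\lambda_{\alpha\beta}>1$, then $\mathrm{Adv}_D\to\infty$ whenever $D\to\infty$.*

**Remark 5.** *Split (2) into independent experiments with strengths $(1-\varepsilon)\lambda$ and $\varepsilon\lambda$. Suppose that an estimate from the first has constant positive correlation with $\pi(X_{12})$ with high probability. Its normalized inner product with the second then distinguishes $P$ from $P_0$. Under the low-degree conjecture (Kunisky et al., 2019), no such estimate is efficiently computable when $\lambda<1$. This conclusion is conditional, whereas Theorem 5.4 is not.*

## 6 Discussion

Additional modalities can reveal the edges between two given modalities, and Theorem 5.2 measures their contribution exactly. Several questions remain open.

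We do not know whether $\lambda_3^*=1$. For fixed $l\ge3$, the formula in Theorem 5.3(a) contains an upper limit that we have not evaluated. The reduction to (2) takes many subjects with weak effects, so it gives no guarantee for a small cohort. Anisotropic effects and unbalanced loadings fall outside (A1) and (A2). The results are theoretical, and we report no experiments.

## 7 Supplementary Materials

### 7.1 Proof of Theorem 5.1

Take the law with $\tau=0$ as reference. Under it, the vectors $y$ are independent $N(0,I_r)$. Given $G$, one session has likelihood ratio
$$\det(I+\tau G^\alpha)^{n_\alpha/2}\exp\Big(-\frac\tau2\sum_iy_i^TG^\alpha y_i\Big),\qquad G^\alpha=J_\alpha^{1/2}Q_\alpha GQ_\alpha^TJ_\alpha^{1/2}.$$
Since $G$ is bounded, the second-order Taylor expansion in $\tau$ has remainder $O(\tau^3)$ in $L^2$, uniformly in $G$. The linear term is $-\tau\sqrt{n_\alpha/2}\,\langle G^\alpha,\tilde\xi_\alpha\rangle$, where
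$$\tilde\xi_\alpha=(2n_\alpha)^{-1/2}\sum_i(y_iy_i^T-I).$$
This matrix is centered and has identity covariance on the symmetric matrices.

Multiply over the layers and average over $G$. The linear terms vanish. By (A1), the quadratic terms from a single layer do not depend on $Q$. The cross term of layers $\alpha$ and $\beta$ is
$$\sqrt{R_\alpha R_\beta}\,\langle Q_\alpha^T\tilde\xi_\alpha Q_\alpha,Q_\beta^T\tilde\xi_\beta Q_\beta\rangle+o(\tau^2),$$
and the contribution of the traces is again free of $Q$. The likelihood ratio of one subject is therefore
$$1+m^{-1/2}\Big(s_0+\sum_{\alpha<\beta}\sqrt{\lambda_{\alpha\beta}}\;\xi_\alpha^T\pi(X_{\alpha\beta})\xi_\beta\Big)+o(m^{-1/2})\quad\text{in }L^2,$$
where $s_0$ is centered and free of $Q$. The entries of the matrices $\xi_\alpha\xi_\beta^T$ are orthonormal, and they are orthogonal to $s_0$.

Let $V$ be $m^{-1/2}$ times the sum of $s_0$ over subjects. By local asymptotic normality (van der Vaart, 1998, Lemma 25.14), the full log-likelihood ratio is
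$$V-\tfrac12\mathbb Es_0^2+\sum_{\alpha<\beta}\Big(\sqrt{\lambda_{\alpha\beta}}\langle T_{\alpha\beta},\pi(X_{\alpha\beta})\rangle-\tfrac12\lambda_{\alpha\beta}d\Big)+o_P(1).$$
Le Cam's third lemma shows that, under $Q$, the statistic $T$ converges in law to (2). The limit of $V$ is independent of $T$, and its law is free of $Q$.

The output of Algorithm 1 is a bounded continuous function of $T$, so its accuracy converges. It is equivariant under $T_{\alpha\beta}\mapsto\pi(O_\alpha)T_{\alpha\beta}\pi(O_\beta)^T$ for $O_\alpha\in O(r)$. The limit is therefore the same for all $Q$ and equals $\omega_{\alpha\beta}$.

Conversely, any estimator can be projected onto the convex hull of $\pi(O(r))$ without loss. Every subsequence then has a further subsequence along which the estimator converges jointly with $(V,T)$ under the reference law. By the third lemma, its limit under every $Q$ is one and the same randomized estimator in (2). Dominated convergence in $Q$ bounds its limiting average accuracy by $\omega_{\alpha\beta}$. ∎

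### 7.2 Two comparison lemmas

Suppose that we observe $\sigma(Q^*)+Z$, where $\sigma$ is a continuous vector-valued function, $Q^*$ is Haar and $Z$ is standard Gaussian. The experiment depends only on the kernel $k(Q,Q')=\langle\sigma(Q),\sigma(Q')\rangle$. Its Kullback–Leibler divergence from noise is
$$F(k)=\mathbb E\log\int\exp\Big(\langle Z,\sigma(Q)\rangle+k(Q^*,Q)-\tfrac12k(Q,Q)\Big)dQ .$$
Kernels add when observations with independent noise are combined. If $k'$ is the kernel of $\sigma'$ and $Q$ is a posterior draw, the I-MMSE identity (Guo et al., 2005) reads
$$\frac{d}{ds}F(k+sk')=\tfrac12\mathbb Ek'(Q^*,Q)=\tfrac12\mathbb E\big|\mathbb E[\sigma'(Q^*)\mid\text{data}]\big|^2 . \tag{4}$$
Moreover, $F(\sum_es_ek_e)$ is jointly convex in $s\ge0$ (Payaró and Palomar, 2009). Linear interpolation in (4) gives
$$k\ge k'-\Delta\ \text{ pointwise}\quad\Longrightarrow\quad F(k)\ge F(k')-\Delta/2 . \tag{5}$$
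Jensen's inequality gives
$$F(k)\le\log\iint e^{k(Q,Q')}\,dQ\,dQ' . \tag{6}$$

Write $h_\alpha=Q_\alpha^TQ'_\alpha$. Experiment (2) has kernel $k_\lambda=\sum_{\alpha<\beta}\lambda_{\alpha\beta}\chi(h_\alpha h_\beta^T)$, and by (4),
$$\partial F(k_\lambda)/\partial\lambda_{\alpha\beta}=d\,\omega_{\alpha\beta}/2 . \tag{7}$$

**Lemma 7.1** (Quadratic and linear observations)**.** *Let $x_e(Q)$ be finitely many continuous matrix-valued functions whose overlaps $O_e(Q,Q')=x_e(Q)^Tx_e(Q')$ depend only on $Q^{-1}Q'$. Let norms and inner products of tuples sum over $e$. For $\Gamma_e\succeq0$, put*
$$k=\tfrac12\|O\|_F^2,\qquad k^\Gamma=\langle\Gamma,O\rangle,\qquad W=\sup_\Gamma\big\{F(k^\Gamma)-\tfrac14\|\Gamma\|_F^2\big\}.$$
*If $\mathcal N$ Frobenius balls of radius $\eta$ cover the range of $O$, then*
$$W\le F(k)\le W+\eta^2/2+\log\mathcal N+\sqrt{2k(I,I)\log\mathcal N}.$$

*Proof.* The two kernels belong to the signals $x_ex_e^T/\sqrt2$ and $x_e\Gamma_e^{1/2}$. They satisfy
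$$k+\tfrac12\|\Gamma\|_F^2\ge k^\Gamma, \tag{8}$$
so (5) gives the lower bound.

For the upper bound, invariance lets us take $Q^*=I$. Partition the group into at most $\mathcal N$ cells, on each of which $\|O(I,Q)-B\|_F\le\eta$ for some center $B$. Discard null cells. Let $Y_B$ be the logarithm of the integral defining $F(k)$, restricted to one cell. It is $\sqrt{k(I,I)}$-Lipschitz in $Z$, so Gaussian concentration gives
$$F(k)\le\max_B\mathbb EY_B+\log\mathcal N+\sqrt{2k(I,I)\log\mathcal N}.$$

Fix $B$ and take polar decompositions $B_e=U_e\Gamma_e$. On the cell,
$$k(I,Q)\le\sum_e\big\langle x_e(I)U_e\Gamma_e^{1/2},x_e(Q)\Gamma_e^{1/2}\big\rangle-\tfrac12\|\Gamma\|_F^2+\tfrac12\eta^2 .$$
We use the inequality of Kahane (1985). For a centered Gaussian process $\mathcal Z$ and a finite measure $\mu$, the quantity $\mathbb E\log\int\exp(\mathcal Z-\frac12\mathbb E\mathcal Z^2)\,d\mu$ does not increase when the covariance increases pointwise. Adding a constant $c$ to the covariance lowers it by exactly $c/2$. By (8), we may thus replace the noise process of $k$ by that of $k^\Gamma$, at a cost of $\|\Gamma\|_F^2/4$. Extending the integral to the whole group, we obtain
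$$\mathbb EY_B\le\mathbb E\log\mathcal L_\Gamma\big(x(I)U\Gamma^{1/2}+Z\big)-\tfrac14\|\Gamma\|_F^2+\tfrac12\eta^2,$$
where $\mathcal L_\Gamma$ is the likelihood ratio for the signal $x\Gamma^{1/2}$.

By invariance, the expectation is unchanged when $I$ is replaced by a Haar element. By Gibbs' inequality, it is then at most the divergence for the signal $xU\Gamma^{1/2}$, which is $F(k^{U\Gamma U^T})$. Hence $\mathbb EY_B\le W+\eta^2/2$. ∎

The next lemma will remove the optimization over matrices.

**Lemma 7.2** (Reduction to scalars)**.** *For a $d\times d$ matrix $\Gamma\succeq0$ and Haar $Q\in O(r)$, let $f(\Gamma)$ be the divergence of $\pi(Q)\Gamma^{1/2}+Z$ from noise. Then $f(\Gamma)\le\frac12\operatorname{tr}\varphi_r(\Gamma)$, with equality when $\Gamma$ is scalar.*

*Proof.* Let $M$ be the posterior mean of $\pi(Q)$, and put $N(\Gamma)=\mathbb EM^TM$. Right invariance of Haar measure shows that the symmetric matrix $N(sI)$ commutes with $\pi$. By irreducibility, $N(sI)=w_r(s)I$.

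If $\Gamma\preceq sI$, the experiment $sI$ is the experiment $\Gamma$ together with the experiment $sI-\Gamma$. Conditional Jensen then gives $N(\Gamma)\preceq w_r(s)I$.

Now follow the path $\Gamma_s=\min(\Gamma,s)$, defined spectrally. Its derivative is the projection $P_s$ onto the eigenvalues of $\Gamma$ above $s$. By (4),
$$f(\Gamma)=\tfrac12\int_0^\infty\operatorname{tr}\big(P_sN(\Gamma_s)\big)\,ds\le\tfrac12\int_0^\infty w_r(s)\operatorname{tr}P_s\,ds=\tfrac12\operatorname{tr}\varphi_r(\Gamma).$$
For scalar $\Gamma$ the inequality is an equality. ∎

### 7.3 Large rank

**Lemma 7.3.** *Fix $l$ and let all $\lambda_{\alpha\beta}$ equal $\lambda>0$. As $r\to\infty$,*
$$\frac{4F(k_\lambda)}{r^2}=\sup_{\gamma\ge0}\Big\{2\Psi_{l,r}(\gamma)-\frac{|\gamma|^2}\lambda\Big\}+o(1).$$

*Proof.* Apply Lemma 7.1 to the column vectors $x_{\alpha\beta}=\lambda^{1/4}\operatorname{vec}X_{\alpha\beta}$. By (1), its kernel differs from $k_\lambda$ by $O(r)$, and (5) controls this difference. The overlaps lie in a cube of side $O(r)$ and fixed dimension. We may take $\eta=1$ and $\log\mathcal N=O(\log r)$, for a total error of $O(r\sqrt{\log r})$. Substitute $\Gamma_{\alpha\beta}=r\gamma_{\alpha\beta}/\sqrt\lambda$. ∎

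By (4), the partial derivatives of $\Psi_{l,r}$ are
$$q_{\alpha\beta}(\gamma)=\tfrac1r\,\mathbb E\big\|\mathbb E[X_{\alpha\beta}\mid\text{linear observations}]\big\|_F^2\in[0,1]. \tag{9}$$
The functions $\Psi_{l,r}$ are thus uniformly Lipschitz, and the supremum may be restricted to a fixed compact set. Limits and upper limits in $r$ therefore commute with it.

The following lemma is an instance of known formulas for invariant matrix denoising (see Troiani et al., 2022). We include a proof.

**Lemma 7.4.** *$\Psi_{2,r}\to\psi$, and $\varphi_r\to\varphi_\infty$ locally uniformly.*

*Proof.* Scale the observation as $Y=\sqrt\gamma X+Z/\sqrt r$. Its symmetrized singular value law converges in probability to $\mu_\gamma$ (Dozier and Silverstein, 2007). The limit has bounded density and compact support (Biane, 1997). Under pure noise, this empirical law satisfies a large deviation principle with speed $r^2$ and rate
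$$\mathcal I(\mu)=\tfrac12\int x^2d\mu-\iint\log|x-y|\,d\mu\,d\mu-\tfrac34$$
(Hiai and Petz, 1998). The log-likelihood ratio is
$$\log\mathcal L=\log\int e^{r\sqrt\gamma\langle Y,Q\rangle}dQ-\gamma r^2/2 .$$
After division by $r^2$, it is a $\sqrt\gamma$-Lipschitz function of the singular value law, in Wasserstein-1 distance.

Let $\mathcal A$ be the event that the symmetrized law lies in a small weak neighborhood of $\mu_\gamma$ and has second moment below a large constant. Then $r^{-2}\log\mathcal L$ is nearly constant on $\mathcal A$. Under noise, $r^{-2}\log\mathbb P(\mathcal A)$ is nearly $-\mathcal I(\mu_\gamma)$, since a chi-square bound makes the moment restriction negligible. Under the signal, $\mathbb P(\mathcal A)\to1$, and this probability is the noise expectation of $\mathcal L1_{\mathcal A}$.

Shrinking the neighborhood shows that $r^{-2}\log\mathcal L\to\mathcal I(\mu_\gamma)$ in probability under the signal. The expectation also converges, since $r^{-2}|\log\mathcal L|\le\gamma/2+\sqrt{\gamma/r}\,\|Y\|_F$. As $\mu_\gamma$ has variance $1+\gamma$, we have $2\mathcal I(\mu_\gamma)=\psi(\gamma)$.

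The second claim follows from (7) and Lemma 7.3, because each $\varphi_r$ is 1-Lipschitz. ∎

### 7.4 Proof of Theorem 5.2

**Step 1: the divergence.** We allow $\lambda_{\alpha\beta}=(a_\alpha a_\beta+c_\alpha c_\beta)/l$, where $c_\alpha\ge0$ depends only on the type. We claim that, uniformly in $r\ge2$,
$$\frac{2F(k_\lambda)}{ld}=\max_{u,v\ge0}\Big\{\frac1l\sum_\alpha\varphi_r(a_\alpha u+c_\alpha v)-\frac{u^2+v^2}2\Big\}+O\big(l^{-1/3}\sqrt{\log l}\big). \tag{10}$$

In Lemma 7.1, let $x_1$ be the vertical stack of the matrices $l^{-1/4}\sqrt{a_\alpha}\,\pi(Q_\alpha)$. Define $x_2$ in the same way from $c_\alpha$. Then
$$O=\sqrt l\cdot\frac1l\sum_\alpha\big(a_\alpha\pi(h_\alpha),\,c_\alpha\pi(h_\alpha)\big).$$
The kernel $k$ differs from $k_\lambda$ by a constant of size $O(d)$, and $k(I,I)=O(ld)$.

We cover the range of $O$ by Maurey's sampling argument. Each summand has norm $O(\sqrt d)$. Sampling $N$ summands at random shows that some average of $N$ of them is within $O(\sqrt{d/N})$ of the full average. Round each sampled $h_\alpha$ to an $N^{-1/2}$-net of $O(r)$ in operator norm, which has at most $(3\sqrt N)^{r^2}$ points. Since $\|\pi(h)-\pi(h')\|_F\le2\sqrt d\,\|h-h'\|$ and $r^2\le2d$, we obtain
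$$\eta^2=O(ld/N),\qquad\log\mathcal N=O(Nd\log N).$$
The choice $N=\lceil l^{1/3}\rceil$ gives the error in (10).

It remains to evaluate $W$. Put $\Gamma_1=\sqrt l\,U$ and $\Gamma_2=\sqrt l\,V$. The linear experiment separates over layers, so Lemma 7.2 gives
$$F(k^\Gamma)=\sum_\alpha f(a_\alpha U+c_\alpha V)\le\tfrac12\sum_\alpha\operatorname{tr}\varphi_r(a_\alpha U+c_\alpha V).$$
Let $u_i$ and $v_i$ be the decreasing eigenvalues of $U$ and $V$. By Ky Fan's majorization and the convexity of $\varphi_r$, each trace is at most $\sum_i\varphi_r(a_\alpha u_i+c_\alpha v_i)$. The penalty equals $\frac l4\sum_i(u_i^2+v_i^2)$. Maximizing separately in each $i$ bounds $2W/(ld)$ by the maximum in (10). Scalar $U$ and $V$ attain this bound, which proves (10).

**Step 2: stationarity.** Each function $\varphi(A_tu)$ is convex in $u$, and a convex kink cannot occur at an interior maximum of (3). Thus $z_t:=\varphi'(A_tu_*)$ exists when $u_*>0$. When $u_*=0$, maximality and monotonicity force the right derivatives $z_t$ to vanish. In both cases, with $b_t=\nu_tA_t$,
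$$b^Tz=u_* .$$

**Step 3: weighted row sums.** By symmetry, $\omega_{\alpha\beta}$ depends only on the two types. Pass to a subsequence along which these values converge to a matrix $\Omega$. Its entries are nonnegative.

The matrix $\Omega$ is also positive semidefinite. To see this, form $h_\alpha$ from the truth and a posterior draw, and let $\bar\pi_t$ be the average of $\pi(h_\alpha)$ over type $t$. Then $\Omega_{tt'}=\lim\mathbb E\langle\bar\pi_t,\bar\pi_{t'}\rangle/d$.

Set $c_\alpha=0$ and $\theta_t=\log A_t$. The left side of (10) is convex in $\theta$, because $F$ is convex and nondecreasing in $\lambda$, and each $\lambda_{\alpha\beta}$ is convex in $\theta$. It converges to the maximum $\Phi$ of (3). By Danskin's theorem and the uniqueness of $u_*$, the function $\Phi$ is differentiable at the given $\theta$, with $\partial\Phi/\partial\theta_t=b_tu_*z_t$.

Gradients of convex functions converge at such a point. By (7), the derivatives of the left side of (10) tend to $b_t(\Omega b)_t$. Hence
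$$\Omega b=u_*z,\qquad b^T\Omega b=u_*^2 .$$
If $u_*=0$, this gives $\Omega=0=zz^T$. Otherwise, the Cauchy–Schwarz inequality gives
$$\Omega\succeq\frac{(\Omega b)(\Omega b)^T}{b^T\Omega b}=zz^T .$$

**Step 4: individual blocks.** Fix a type $t$. Let $c_\alpha=\sqrt\varepsilon$ on that type and $c_\alpha=0$ elsewhere, and let $\Phi_\varepsilon$ be the limit of (10). Convexity in $\lambda$ and (7) give
$$\Phi_\varepsilon\ge\Phi+\tfrac12\varepsilon\nu_t^2\Omega_{tt}.$$
As $\varepsilon\to0$, the maximizers defining $\Phi_\varepsilon$ tend to $(u_*,0)$. The one-sided derivatives of $\varphi$ are continuous at $A_tu_*$, so
$$\Phi_\varepsilon\le\Phi+\max_v\Big\{\nu_t\sqrt\varepsilon\,v\,(z_t+o(1))-\frac{v^2}2\Big\}=\Phi+\tfrac12\varepsilon\nu_t^2\big(z_t^2+o(1)\big).$$
Thus $\Omega_{tt}\le z_t^2$ for every $t$. The matrix $\Omega-zz^T$ is positive semidefinite with nonpositive diagonal, so it vanishes. This holds along every convergent subsequence. ∎

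### 7.5 Proof of Theorem 5.3

Here and in the next subsection we use Haar concentration (Meckes, 2019, Chapter 5). Let $r\ge3$, and let $p$ be a polynomial of degree at most two that is $K$-Lipschitz on $O(r)$ in Frobenius norm. Then
$$\mathbb E\,e^{p-\mathbb Ep}\le e^{CK^2/r} \tag{11}$$
for an absolute constant $C$. The cited inequality applies to each component of $O(r)$, and such a polynomial has the same mean on both.

**(a)** By (7), $F(k_\lambda)=\binom l2\frac d2\int_0^\lambda\omega_{12}$, and the integrand is nondecreasing. Hence $\limsup_rF(k_\lambda)/r^2$ is zero below $\lambda_l^*$ and positive above it. By Lemma 7.3, it is positive exactly when $2\Psi_l(\gamma)>|\gamma|^2/\lambda$ for some $\gamma$.

**(b)** Let every $\gamma_{\alpha\beta}$ equal $g$. Write the linear observations as $Y_{\alpha\beta}=\sqrt gX_{\alpha\beta}+Z_{\alpha\beta}/\sqrt r$, with $Y_{\beta\alpha}=Y_{\alpha\beta}^T$.

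Given $Q$, the matrices $Y_{12}/\sqrt g$ and $Y_{1\delta}Y_{\delta2}/g$, for $\delta\ge3$, are independent unbiased estimators of $X_{12}$. Their mean squared errors, divided by $r$, are $1/g$ and $(1+2g)/g^2$. Inverse-variance weighting followed by shrinkage gives error $1/(1+s)$, where $s=g+(l-2)g^2/(1+2g)$. Therefore, for every $r$,
$$q_{12}\ge\frac s{1+s}=g+\frac{g^2(l-3-lg)}{1+3g+lg^2}. \tag{12}$$

For $l=2$, integration gives $\psi(g)\ge g-\log(1+g)$. Letting $g\to0$ in (a) yields $\lambda_2^*\le1$.

In the other direction, pairings span the $O(r)$-invariant tensors, so $\mathbb E(\operatorname{tr}Q)^{2j}\le(2j-1)!!$ for Haar $Q$. For $\lambda<1$, equations (1) and (6) give
$$F(k_\lambda)\le\lambda r/2-\tfrac12\log(1-\lambda)=o(r^2).$$
Hence $\lambda_2^*=1$.

For $l=4$ and $g\le1/6$, the denominator in (12) is at most $29/18$. At $g=1/6$, integrating (9) gives
$$\frac{2\Psi_{4,r}(\gamma)}{|\gamma|^2}\ge1+\frac2{g^2}\cdot\frac{18}{29}\Big(\frac{g^3}3-g^4\Big)=\frac{30}{29}.$$
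This holds for every $r$. By Lemma 7.3 and (7), $\liminf_r\omega_{12}>0$ when $\lambda>29/30$. Further layers cannot lower the accuracy.

**(c)** Take $\lambda=\Lambda/l$ and substitute $s=\sqrt\Lambda u$ in (3). The maximum is positive exactly when $\varphi_\infty(s)>s^2/(2\Lambda)$ for some $s$. Since
$$\min_{s>0}\Big\{\frac{\gamma^2}s+\frac{s^2}{2\Lambda}\Big\}=\frac32\gamma^{4/3}\Lambda^{-1/3},$$
this is equivalent to $\Lambda>\Lambda_*$.

The function $\varphi_\infty$ is 1-Lipschitz and vanishes on $[0,1]$. Thus $\varphi_\infty(s)\le(s-1)_+\le s^2/4$, which gives $\Lambda_*\ge2$. The choice $\gamma=4$ gives $\Lambda_*\le108/(4-\log5)^3<8$.

If $\Lambda>\Lambda_*$, the uniformity of (10) in $r$ shows that $\lambda_l^*\le\Lambda/l$ for large $l$.

Now let $\Lambda<\Lambda'<\Lambda_*$. By (10) and Lemma 7.3,
$$2\Psi_l(\gamma)\le l|\gamma|^2/\Lambda'+o(l)\quad\text{uniformly in }\gamma .$$
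For any fixed $c>0$, the right side is at most $l|\gamma|^2/\Lambda$ when $|\gamma|\ge c$ and $l$ is large.

For $|\gamma|<c$, we combine (6) with the proof of the Hanson–Wright inequality (Vershynin, 2018, Chapter 6). Decoupling, followed by two applications of (11) to linear functions, gives
$$\mathbb E\exp\Big(r\sum_{\alpha<\beta}\gamma_{\alpha\beta}\langle h_\alpha,h_\beta\rangle\Big)\le\mathbb E\exp\Big(C_1\sum_{\alpha<\beta}\gamma_{\alpha\beta}\langle Z_\alpha,Z'_\beta\rangle\Big)\le e^{C_2r^2|\gamma|^2}.$$
Here the $h_\alpha$ are independent Haar matrices, and the $Z_\alpha,Z'_\beta$ are independent standard Gaussian matrices. The last step holds for a sufficiently small absol5ute constant $c$, and $C_1,C_2$ are absolute. Hence $2\Psi_l(\gamma)\le4C_2|\gamma|^2\le l|\gamma|^2/\Lambda$ for large $l$. By (a), $\lambda_l^*\ge\Lambda/l$. ∎

### 7.6 Proof of Theorem 5.4

Let $h_1,\dots,h_l$ be independent Haar matrices, and put $\zeta=(\langle h_\alpha,h_\beta\rangle)_{\alpha<\beta}$.

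**Lemma 7.5.** *For fixed $l$ and $\varepsilon>0$, there is $\delta>0$ such that, for large $r$,*
$$\mathbb E\,e^{\langle\theta,\zeta\rangle}\le e^{(1+\varepsilon)|\theta|^2/2}\qquad\text{whenever }|\theta|\le\delta r .$$

*Proof.* First take one Haar matrix $h$ and a fixed matrix $B$. Put $Y=\langle B,h\rangle$ and $p=\operatorname{tr}((B^Th)^2)$. Differentiate along the elementary rotations $E_{ij}-E_{ji}$, $i<j$. The sum of the second derivatives of $Y$ is $-(r-1)Y$, and the sum of its squared first derivatives is $\|B\|_F^2-p$.

For $0\le s\le1$, let $\mathbb E_s$ denote expectation under the density proportional to $e^{sY}$. Integration by parts gives
$$(r-1)\,\mathbb E_sY=s\big(\|B\|_F^2-\mathbb E_sp\big). \tag{13}$$
Since $|p|\le\|B\|_F^2$, the relative entropy of the tilted law is at most $s\mathbb E_sY\le2\|B\|_F^2/(r-1)$.

The polynomial $p$ has Haar mean $\|B\|_F^2/r\ge0$ and is $2\|B\|\|B\|_F$-Lipschitz. The variational inequality for entropy and (11) then give $\mathbb E_sp\ge-C'\|B\|\|B\|_F^2/r$. Integrating (13) over $s$ yields
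$$\log\mathbb E\,e^{\langle B,h\rangle}\le\Big(1+\frac{C'\|B\|}r\Big)\frac{\|B\|_F^2}{2(r-1)} .$$

Apply this to $h_l$ with $B=\sum_{\alpha<l}\theta_{\alpha l}h_\alpha$. Here $\|B\|\le\sqrt l\,\delta r$, and
$$\frac{\|B\|_F^2}r=\sum_{\alpha<l}\theta_{\alpha l}^2+\frac2r\sum_{\alpha<\beta<l}\theta_{\alpha l}\theta_{\beta l}\,\zeta_{\alpha\beta}.$$
Integrating out $h_l$ thus contributes $\frac12(1+O(\delta+1/r))\sum_\alpha\theta_{\alpha l}^2$ to the exponent. It changes the remaining coefficients by $O(|\theta|^2/r)=O(\delta|\theta|)$, with constants depending only on $l$. Repeat for $h_{l-1},\dots,h_2$ and choose $\delta$ small. ∎

For Gaussian additive models, Kunisky et al. (2019, Theorem 2.6) give
$$\mathrm{Adv}_D^2=\sum_{j\le D}\frac{\mathbb Ek_\lambda^j}{j!}.$$
We follow their split into small and large overlaps.

Suppose that $\bar\lambda=\max\lambda_{\alpha\beta}<1$. By (1), $|k_\lambda|\le\bar\lambda|\zeta|^2/2+V$, where
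$$V=\sum_{\alpha<\beta}\Big(1+\tfrac12\big|\operatorname{tr}\big((h_\alpha h_\beta^T)^2\big)\big|\Big).$$
By (11), each exponential moment of $V$ is bounded uniformly in $r$.

Choose $\kappa\in(\bar\lambda,1)$. Lemma 7.5, Chernoff's bound and a finite net of the unit sphere give constants $\delta,C_3>0$ such that
$$\mathbb P(|\zeta|\ge x)\le C_3e^{-\kappa x^2/2}\qquad(0\le x\le\delta r).$$
By Hölder's inequality, $\mathbb E[e^{|k_\lambda|};\,|\zeta|\le\delta r]$ is bounded.

On the complement, use $|k_\lambda|\le l^2r^2$. For $D\le cr^2$ with $c\le1$, the contribution is at most
$$C_3\,e^{-\kappa\delta^2r^2/2}\,(el^2/c)^{cr^2},$$
which tends to zero for small $c$. This proves the first assertion.

Finally, suppose that $\lambda_{12}>1$. Products of positive semidefinite kernels have nonnegative integrals, so $\mathbb Ek_\lambda^j\ge\lambda_{12}^j\mathbb E\chi(h_1)^j\ge0$. The joint moments of $\operatorname{tr}h_1$ and $\operatorname{tr}(h_1^2)$ converge to those of $N_1$ and $1+\sqrt2N_2$, for independent standard Gaussians $N_1,N_2$ (Diaconis and Shahshahani, 1994). The limit of $\chi(h_1)$ therefore has a sub-Gaussian lower tail. Fatou's lemma for the sum over $j$ gives
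$$\liminf_r\mathrm{Adv}_D^2\ge\mathbb E\exp\Big(\frac{\lambda_{12}}2\big(N_1^2+\sqrt2N_2-1\big)\Big)=\infty .\qquad∎$$
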